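# A Short Proof for Shortest Paths with the Algebraic Monge Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker, Larmore, and Park showed that shortest paths in a complete directed acyclic graph can be found with $O(n)$ operations, and shortest $k$-edge paths with $O(kn)$ operations, when the edge costs have the algebraic Monge property in a totally ordered commutative semigroup with a strictly compatible operation. Their argument relies on linear-time array-searching algorithms. We give a short proof that uses no outside result. It consists of one left-to-right traversal of a binary tree, whose correctness is checked by following a single vertex up the tree and down again. The same traversal gives the corresponding bounds for bottleneck paths when the costs have the strict bottleneck Monge property.

## 1 Introduction

An algebraic optimization problem replaces the sum in an objective function by the operation of a commutative semigroup $(H,*)$ with a total order $\preceq$. The operation is *strictly compatible* with the order if $x\prec y$ implies $z*x\prec z*y$. In that case $x\preceq y$ implies $z*x\preceq z*y$, and $z*x\prec z*y$ implies $x\prec y$. Addition of reals is strictly compatible, but the maximum is not.

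Let $G$ have vertices $0,\dots,n$ and an edge of cost $c[i,j]\in H$ for each $i<j$. The cost of a path is the $*$-product of its edge costs. The costs have the *algebraic Monge property* if

$$c[i,j]*c[i',j']\;\preceq\;c[i,j']*c[i',j]\qquad\text{for all } i<i'<j<j'. \tag{1}$$

The *unrestricted shortest-path problem* asks for a cheapest path from $0$ to $n$. The *$k$-edge shortest-path problem* asks for a cheapest one with exactly $k$ edges. We assume constant-time access to edge costs, and write $t_a$ and $t_c$ for the worst-case times of one composition and one comparison.

For real sums with the Monge property, Hirschberg and Larmore [6] solved the unrestricted problem in $O(n\log n)$ time and Wilber [11] in $O(n)$ time. Chi and Lian [3] recently solved the $k$-edge problem in $O(n\log n)$ time. The main result of Bein, Brucker, Larmore, and Park [2, Theorems 2.3 and 2.4] covers every strictly compatible operation: under (1), the $k$-edge problem takes $O((t_a+t_c)kn)$ time and the unrestricted problem takes $O((t_a+t_c)n)$ time.

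The algebra behind this result takes only a few lines. The difficulty is to find the column minima of a totally monotone triangular array in linear time. In the unrestricted problem the search must also be on-line, because each row depends on an earlier minimum. For these tasks [2] cites the SMAWK algorithm of Aggarwal et al. [1] and the algorithm of Larmore and Schieber [8].

The simplest linear-time on-line searches we know are of two kinds. Galil and Park [5] and Klawe [7] call SMAWK on a sequence of subarrays chosen during the run. A complete proof then needs the reduction, recursion, and interpolation of SMAWK, followed by a second correctness argument and a second time analysis for the outer algorithm. Larmore and Schieber [8] instead run the stages of SMAWK as communicating processes, each level obtaining minima from the next. There is also a very short recursive method due to noshi91 [10], but it takes $O(n\log n)$ time. Ding's linear-work algorithm [4] avoids the stack of SMAWK, but it is designed for parallel time and is considerably longer.

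In this paper we prove both bounds of [2] from scratch. Our search has no off-line subroutine and no outer algorithm. It needs no infinite entries, no ordering of the positions of the minima, and no induction hypothesis about the minima of subarrays. We only have to show that the best predecessor of one fixed vertex reaches the leaf of that vertex.

The local rules of the search are not new. The deletion rule in its queues is the reduction rule of SMAWK, and the use of one queue per scale follows [8]. Splitting candidates at a middle column is the divide-and-conquer step of [1], which also underlies the Li Chao tree [9] and [10]. Our contribution is the way these rules are joined, and the proof that results. At the moment a candidate enters a queue, we also store it in a node of the tree. The queues then never need an answer from the search, and nothing has to be recovered when they delete a candidate.

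Section 2 gives the search, and Section 3 derives the two bounds. Section 4 treats the bottleneck problems of [2, Theorems 3.2 and 3.3]. We do not consider the results in Sections 4–6 of [2].

## 2 An Algorithm for On-Line Array Searching

Let $A=\{a[i,j]\}$, $0\le i<j\le n$, be a triangular array with entries in a totally ordered set. For distinct rows $i,i'<j$, we say that $i$ *beats* $i'$ at column $j$ if $a[i,j]\prec a[i',j]$, or if these entries are equal and $i<i'$. The *best* row of a list at column $j$ is the one that beats all other rows in the list. The *winner* of column $j$ is the best of $0,\dots,j-1$.

We assume that $A$ is *totally monotone*: for $i<i'<j<j'$, if $i'$ beats $i$ at $j$, then $i'$ beats $i$ at $j'$. (In [2] this orientation is called transpose total monotonicity.) A comparison at a column beyond $n$ will mean a comparison at column $n$. This convention preserves the assumption.

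**Lemma 2.1.** *Let $b$ be the winner of column $j$, and let $r$ be a column at which rows $b$ and $i$ are both defined.*

(a) *If $i<b$ and $r\ge j$, then $b$ beats $i$ at $r$.*

(b) *If $i>b$ and $r\le j$, then $b$ beats $i$ at $r$.*

*Proof.* In both cases $i<j$, so $b$ beats $i$ at $j$. In (a), total monotonicity carries this forward to $r$. In (b), if $i$ beat $b$ at $r$, it would also beat $b$ at $j$. ∎

A *block* of height $h\ge0$ is a set of columns $\{q2^h+1,\dots,(q+1)2^h\}$ with $q\ge0$. We write $\mathrm{end}(J)$ for the last column of a block $J$, and $J+s$ for the block of the same height $s$ places to its right. The *root* is the smallest block containing $1,\dots,n$. The blocks inside the root form a binary tree, in which the children of a block are its two halves.

Each block $J$ has a list $B(J)$ of rows, in which repetitions are allowed. Each height $h$ has a double-ended queue $Q_h$ of rows. Initially all of these are empty, except that the list of the root contains row $0$. The algorithm is the call Visit(root). In both procedures, $h$ is the height of $J$.

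> **Visit**$(J)$
>
> 1. If $J=\{j\}$, report the best row of $B(J)$ at column $j$. Halt the algorithm if $j=n$. Otherwise call Enqueue$(j,J)$.
> 2. If $J$ has left half $L$ and right half $R$:
>    - Find the best row $w$ of $B(J)$ at column $\mathrm{end}(L)$.
>    - Add $w$ and the rows of $B(J)$ smaller than $w$ to $B(L)$. Add $w$ and the rows of $B(J)$ larger than $w$ to $B(R)$.
>    - Call Enqueue(Visit$(L),J)$, and then Enqueue(Visit$(R),J)$.
> 3. Remove the first row of $Q_h$ and return it.
>
> **Enqueue**$(x,J)$
>
> 1. While $Q_h$ is nonempty and $x$ beats its last row at column $\mathrm{end}(J+|Q_h|)$, delete that last row.
> 2. Append $x$ to $Q_h$. With the new length $|Q_h|$, add $x$ to $B(J+|Q_h|)$.

The list chosen in step 2 of Enqueue belongs to what we call the *home* of $x$ in $Q_h$. Informally, the list of its home looks after $x$ inside that block. If $x$ may still be needed further right, it moves on to a queue whose blocks are twice as long.

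Three facts can be read from the procedures.

(i) *The algorithm is well defined and on-line.* Every visited block has a nonempty list, since $w$ goes to both halves, and every visit enqueues a row before step 3. The columns are reported in order. A row $i\ge1$ first appears after column $i$ is reported, and every comparison is made at a column not yet reported. So only defined entries are read.

(ii) *Rows enter each queue in increasing order.* This is clear for $Q_0$. The input to $Q_{h+1}$ is a subsequence of the input to $Q_h$.

(iii) *During the visit to $J$, the $s$-th row of $Q_h$ has home $J+s$.* Indeed, step 3 moves each remaining row forward one place, and the next block visited at this height is $J+1$. Thus a row with home $K$ is deleted only if a larger row beats it at $\mathrm{end}(K)$. Otherwise it is returned at the end of the visit to $K-1$.

**Lemma 2.2.** *If $A$ is totally monotone, the algorithm reports the winner of every column.*

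*Proof.* Fix a column $j\le n$ with winner $b$. We follow $b$.

*Going up.* We show that $b$ is placed in the list of some block containing $j$ before the visit to that block begins. If $b=0$, the root is such a block. Otherwise $b$ is enqueued at the block $\{b\}$, which ends before $j$.

Suppose, then, that Enqueue$(b,J)$ is called with $\mathrm{end}(J)<j$, and gives $b$ the home $K$. Either $K-1=J$, or the loop stopped because a smaller row beat $b$ at $\mathrm{end}(K-1)$. In both cases $\mathrm{end}(K-1)<j$, using Lemma 2.1(a) in the second. Hence either $j\in K$, and we are done, or $\mathrm{end}(K)<j$.

If $\mathrm{end}(K)<j$, then by Lemma 2.1(b) no larger row beats $b$ at $\mathrm{end}(K)$. By (iii), $b$ is returned by the visit to $K-1$ and is enqueued at the parent $J'$ of $K-1$. Since $\mathrm{end}(J')\le\mathrm{end}(K)<j$, the same situation holds one level higher. It cannot hold at the root, which contains $j$. So at some height the home of $b$ contains $j$.

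*Going down.* Suppose that $j\in J$ and that $b$ is in $B(J)$ when the visit to $J$ begins. If $J=\{j\}$, then $b$ is reported. Otherwise consider the row $w$ of step 2. If $j\in L$, then $\mathrm{end}(L)\ge j$, so $w\ge b$ by Lemma 2.1(a). If $j\in R$, then $\mathrm{end}(L)<j$, so $w\le b$ by Lemma 2.1(b). In either case $b$ is added to the list of the half containing $j$. Repeating this argument brings $b$ to $\{j\}$. ∎

**Lemma 2.3.** *The algorithm makes at most $13n$ comparisons of entries and takes $O(n)$ other steps.*

*Proof.* Let $e_h$ be the number of calls to Enqueue at height $h$. Then $e_0\le n$. For $h\ge1$, each call follows a completed visit at height $h-1$, so $e_h\le n/2^{h-1}$. Each comparison in Enqueue either deletes a row or ends the loop. These calls therefore make at most $2e_h$ comparisons at height $h$.

Finding the best row of $B(J)$ takes $|B(J)|-1$ comparisons. Let $m_h$ be the sum of these numbers over the visited blocks of height $h$. At the root this sum is $0$. Step 2 of Visit turns a list of length $s$ into two nonempty contributions of total length at most $s+1$, so it does not increase the sum of the quantities "length minus one". All other additions to lists come from Enqueue, one per call. Hence $m_h\le m_{h+1}+e_h$ below the root, and so $\sum_h m_h\le\sum_h(h+1)e_h$. The total number of comparisons is at most

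$$\sum_{h\ge0}(h+3)e_h\;\le\;3n+n\sum_{h\ge1}\frac{h+3}{2^{h-1}}\;=\;13n .$$

The remaining work is constant per comparison and per block of the tree, and the tree has fewer than $4n$ blocks. Lists of blocks outside the root are never read and need not be stored. ∎

## 3 Algorithms for the Two Algebraic Path Problems

We need one algebraic lemma. It combines Lemmas 2.1 and 2.2 of [2], and we include the proof. We allow $d[i]$ to be the empty product, in which case $d[i]*x$ means $x$. The empty product is never compared with anything.

**Lemma 3.1.** *Suppose that $*$ is strictly compatible and that (1) holds. For any choice of the $d[i]$, the array $a[i,j]=d[i]*c[i,j]$ is totally monotone.*

*Proof.* Let $i<i'<j<j'$, and suppose that $a[i',j]\prec a[i,j]$. Composing (1) with $d[i]$ and $d[i']$, and then using strict compatibility, gives

$$a[i,j]*a[i',j']\;\preceq\;a[i,j']*a[i',j]\;\prec\;a[i,j']*a[i,j].$$

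Cancelling $a[i,j]$ yields $a[i',j']\prec a[i,j']$. ∎

Replacing an initial part of a path by a cheaper one cannot increase the cost of the path. This justifies the recurrences in the next two proofs.

**Theorem 3.2.** *Let $(H,*,\preceq)$ be a totally ordered commutative semigroup with $*$ strictly compatible, and let the edge costs of $G$ satisfy (1). For $1\le k\le n$, the $k$-edge shortest-path problem can be solved in $O((t_a+t_c)kn)$ time.*

*Proof.* For $\ell\le j$, let $d^\ell[j]$ be the least cost of an $\ell$-edge path from $0$ to $j$. Then $d^1[j]=c[0,j]$, and for $\ell\ge2$,

$$d^\ell[j]=\min_{\ell-1\le i<j}\;d^{\ell-1}[i]*c[i,j].$$

Renumber the vertices $\ell-1,\dots,n$ starting from $0$. The values $d^\ell[j]$ are then the column minima of a triangular array, which is totally monotone by Lemma 3.1. Once $d^{\ell-1}$ is known, each entry costs one composition. By Lemmas 2.2 and 2.3, we obtain $d^\ell$ in $O((t_a+t_c)n)$ time. We do this for $\ell=2,\dots,k$, and recover the path by following the stored winners back from $n$. ∎

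**Theorem 3.3.** *Under the same assumptions on $H$ and $G$, the unrestricted shortest-path problem can be solved in $O((t_a+t_c)n)$ time.*

*Proof.* Let $d[0]$ be the empty product. For $j\ge1$, let $d[j]$ be the least cost of a path from $0$ to $j$. Then

$$d[j]=\min_{0\le i<j}\;d[i]*c[i,j].$$

The array $a[i,j]=d[i]*c[i,j]$ is totally monotone by Lemma 3.1. We run the algorithm of Section 2 on it. When the winner $b$ of column $j$ is reported, we store $b$ and $d[j]=a[b,j]$. By fact (i), $d[i]$ is known before any entry of row $i$ is read, so each entry costs at most one composition. Lemmas 2.2 and 2.3 give correctness and the time bound, and the stored winners give the path. ∎

Both algorithms only form products of a known distance with one edge cost, and only compare such products. Theorem 3.3 therefore also holds when $t_a$ and $t_c$ refer to just these operations, as they do in [2, Theorem 2.4].

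## 4 Algorithms for the Bottleneck Objective

Now let the edge costs be real numbers that can be compared in constant time, and let the cost of a path be its largest edge cost. Following [2], the costs have the *strict bottleneck Monge property* if, for all $i<i'<j<j'$, the pair (maximum, minimum) of $c[i,j]$ and $c[i',j']$ is lexicographically at most the corresponding pair for $c[i,j']$ and $c[i',j]$.

Let $T$ be the semigroup of nonempty finite multisets of reals, where composition adds multiplicities. Put $X\prec Y$ if the largest number whose multiplicities in $X$ and $Y$ differ occurs more often in $Y$. This is the semigroup of sorted tuples used in [2]. Composition is strictly compatible, because adding the same multiset to $X$ and $Y$ leaves all differences of multiplicities unchanged. The strict bottleneck Monge property says exactly that the singletons $\{c[i,j]\}$ satisfy (1) in $T$. As suggested in [2], multisets of at most two numbers will suffice.

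**Theorem 4.1.** *If the edge costs of $G$ have the strict bottleneck Monge property, the bottleneck $k$-edge problem can be solved in $O(kn)$ time and the bottleneck unrestricted problem in $O(n)$ time.*

*Proof.* For the unrestricted problem, let $d[j]$ be the least bottleneck cost of a path from $0$ to $j$, for $j\ge1$. Define the multisets

$$a[0,j]=\{c[0,j]\},\qquad a[i,j]=\{d[i],c[i,j]\}\quad(1\le i<j).$$

Then $d[j]=\min_{i<j}\max a[i,j]$. Lemma 3.1, applied in $T$, shows that this array is totally monotone. Since $X\preceq Y$ implies $\max X\le\max Y$, the winner $b$ of column $j$ gives $d[j]=\max a[b,j]$. We can thus proceed as in Theorem 3.3, with entries that are formed and compared in constant time.

For the $k$-edge problem, we use the entries $\{d^{\ell-1}[i],c[i,j]\}$ in the same way in each phase of Theorem 3.2. ∎
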